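# Limit laws for the error of kernel-based Nyström low-rank approximation matrices

Claude

*Autonomous unpublished manuscript*

**Highlights**

- The Nyström error is determined asymptotically for Matérn kernels of every order and dimension.
- Eigenvalue and eigenvector errors have the same exact order, with identified limit constants.
- The eigenvalue error satisfies a central limit theorem.
- The spectral norm error is larger, and its limit is given by Faber–Krahn constants.
- All constants are computed for the Brownian covariance kernel.

**Abstract.** Consider the Nyström approximation of an $n\times n$ kernel Gram matrix from $m$ uniformly sampled columns. Chang, Bai, Huang and Hwang proved that its eigenvalues and eigenvectors are consistent, and observed that their bounds are far from the actual errors. We determine these errors for Matérn-type kernels of any Sobolev order $s>d/2$ on a bounded Lipschitz domain in $\mathbb R^d$. After multiplication by $m^{2s/d}$, the errors of a fixed eigenvalue and of its eigenvector converge to positive constants. These constants are expressed through the mean and variance of one functional of a Poisson process. On $C^1$ domains we also prove a central limit theorem for the eigenvalue error, and find the limit of the spectral norm error on the scale $(\log m/m)^{2s/d}$.

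*AMS subject classifications:* 60F05, 60G55, 62H25, 65D05

*Keywords:* Nyström approximation; Kernel Gram matrix; Matérn kernel; Poisson process; Central limit theorem

## 1. Introduction

Kernel principal component analysis and many related procedures rest on the spectrum of a kernel Gram matrix, which is expensive to compute for a large sample. The Nyström method [9,28] replaces this matrix by a low-rank one built from a random subset of its columns. This article determines how much the eigenvalues and eigenvectors change as a result.

Let $X_1,\dots,X_n$ be i.i.d. with distribution $F$ on $\mathcal X\subset\mathbb R^d$. Let $K$ be a continuous positive definite kernel with decomposition

$$K(x,y)=\sum_{k\ge1}\lambda_k\eta_k(x)\eta_k(y),\qquad \lambda_1\ge\lambda_2\ge\cdots>0, \tag{1}$$

where the $\eta_k$ are orthonormal for the inner product $\langle\cdot,\cdot\rangle$ of $L_2(F)$. We take $X_1,\dots,X_m$ as the random subset and call these points *landmarks*. The full matrix and its Nyström approximation are

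$$\boldsymbol M_n=\frac1n[K(X_i,X_j)]=\begin{bmatrix}\boldsymbol M_{11}&\boldsymbol M_{12}\\ \boldsymbol M_{21}&\boldsymbol M_{22}\end{bmatrix},\qquad \widehat{\boldsymbol M}_n^{(m)}=\begin{bmatrix}\boldsymbol M_{11}\\ \boldsymbol M_{21}\end{bmatrix}\boldsymbol M_{11}^{-1}\begin{bmatrix}\boldsymbol M_{11}&\boldsymbol M_{12}\end{bmatrix}, \tag{2}$$

where $\boldsymbol M_{11}$ is $m\times m$. Their ordered eigenvalues and unit eigenvectors are denoted by $\{\lambda_{nk},\boldsymbol u_{nk}\}$ and $\{\widehat\lambda_{nk},\widehat{\boldsymbol u}_{nk}\}$. Put $\boldsymbol\Delta=\boldsymbol M_n-\widehat{\boldsymbol M}_n^{(m)}$.

Chang, Bai, Huang and Hwang [5] showed that the two sets of eigenpairs approach each other. Under polynomial decay of $\lambda_k$, the rate they derive for a fixed eigenpair is never faster than $m^{-1/12}$. Their experiment with the Brownian covariance kernel showed much faster convergence, surprisingly so for the eigenvectors, and the actual rate remained open.

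Later work gives upper bounds for reconstruction errors and for approximate eigenpairs; see, for instance, [4,13,25,26]. For Sobolev spaces, the orders of the integration and approximation errors of random points are known [14,15]. Exact constants are available in dimension one [20] and for lattice designs [22,24]. Formulas of Marchenko–Pastur type [6] require concentration assumptions on the features, and Example 1 below shows that they can give the wrong constant here. We know of no earlier limit constant or limit distribution for these errors with Matérn kernels and random landmarks when $d\ge2$.

For the Matérn class in every dimension, we obtain

(i) the limits of the normalized eigenvalue and eigenvector errors, including the case in which $m$ is proportional to $n$;

(ii) the limit distribution of the eigenvalue error; and

(iii) the limit of the normalized spectral norm $\|\boldsymbol\Delta\|$.

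The starting point is that $\boldsymbol\Delta$ samples the Green function of an elliptic operator with a zero condition at each landmark. This resembles the Laplacian with many small obstacles [10,19]. Those obstacles act to first order through their individual capacities. Here a single point has positive capacity, so neighboring landmarks interact strongly and their random geometry remains in the limit. The operator is also nonlocal in general, and no maximum principle is available.

Several ideas come from other subjects. We use the compactness method of Avellaneda and Lin [3], combined with a half-space Liouville theorem in the manner of Ros-Oton and Serra [21]. The resulting locality is related to the screening effect in kriging [24] and to the decay of Lagrange functions [12]. The central limit theorem follows the add-one cost approach of Penrose and Yukich [17]. The role of a Faber–Krahn problem for Poisson obstacles goes back to Donsker and Varadhan [8]; see also [27].

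Section 2 states the results, Section 3 proves them, and Section 4 evaluates constants in two examples. The main notation is listed at the end.

## 2. Main results

**General assumptions.** The set $\mathcal X$ is the closure of a bounded Lipschitz domain, and $F$ has a continuous, strictly positive density $f$ on $\mathcal X$. The kernel is

$$K(x,y)=(2\pi)^{-d}\int_{\mathbb R^d} e^{i\xi\cdot(x-y)}A(\xi)^{-1}\,d\xi,$$

where $A$ is smooth, even and positive, and for some real $s>d/2$,

$$\lim_{|\xi|\to\infty}A(\xi)/|\xi|^{2s}=1,\qquad |\partial^\alpha A(\xi)|\le C_\alpha(1+|\xi|)^{2s-|\alpha|}\quad\text{for all }\alpha. \tag{3}$$

Up to a constant factor, every Matérn kernel is of this form, with $A(\xi)=(a^2+|\xi|^2)^s$. Write

$$\nu=s-d/2,\qquad \beta=2s/d,\qquad \omega=f^{1-\beta},\qquad |u|_s^2=(2\pi)^{-d}\int|\xi|^{2s}|\hat u(\xi)|^2d\xi .$$

All limits are taken as $m,n\to\infty$. The index $k$ is fixed, $\lambda_k$ is simple, and signs are chosen so that $\widehat{\boldsymbol u}_{nk}^T\boldsymbol u_{nk}\ge0$.

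The limit constants come from a Poisson process $\Pi$ of unit intensity on $\mathbb R^d$. Consider the functions in $H^s(\mathbb R^d)$ that vanish on $\Pi$ and outside the ball $B_R$ about the origin, with norm $|\cdot|_s$. Let $\Gamma^R$ represent evaluation at $0$ in this Hilbert space. Lemma 5 shows that, as $R=2^j\to\infty$, $\Gamma^R$ converges uniformly and in $L_1(\mathbb R^d)$ to a random function $\Gamma$, and that both norms of $\Gamma$ have all moments. In kriging terms, $\Gamma(y)$ is the covariance of the prediction errors at $0$ and $y$ for the design $\Pi$. Put

$$\tau=\int\Gamma(y)\,dy,\qquad W=\tau^2/\Gamma(0).$$

Let $Y_0=\tau$. For $0<\theta<1$, let $\Pi^*$ be an independent Poisson process of intensity $(1-\theta)/\theta$, and use an independent coin to define

$$Y_\theta=\begin{cases}0,&\text{with probability }\theta,\\ \theta\,\Gamma(0)+\theta\sum_{y\in\Pi^*}\Gamma(y),&\text{with probability }1-\theta.\end{cases}$$

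The law of $Y_\theta$ depends only on $s$, $d$ and $\theta$.

**Theorem 1.** *Suppose that $m/n\to\theta\in[0,1)$. Then $EY_\theta>0$, $\operatorname{var}Y_\theta>0$, and in probability,*

$$m^\beta(\lambda_{nk}-\widehat\lambda_{nk})\to EY_\theta\,\langle\omega\eta_k,\eta_k\rangle, \tag{4}$$

$$m^{2\beta}\|\widehat{\boldsymbol u}_{nk}-\boldsymbol u_{nk}\|^2\to (EY_\theta)^2\sum_{j\ne k}\frac{\langle\omega\eta_k,\eta_j\rangle^2}{(\lambda_k-\lambda_j)^2}+\frac{\operatorname{var}Y_\theta}{\lambda_k^2}\int\omega^2\eta_k^2\,dF. \tag{5}$$

*Furthermore, in probability,*

$$m^{\beta-1}\operatorname{tr}\boldsymbol\Delta\to(1-\theta)\,E\Gamma(0)\int\omega\,dF, \tag{6}$$

$$m^{2\beta-1}\|\boldsymbol\Delta\|_F^2\to(1-\theta)\,E\Big\{\theta\,\Gamma(0)^2+(1-\theta)\int\Gamma^2\Big\}\int\omega^2\,dF. \tag{7}$$

**Remark 1.** On the leading eigenvalues, the approximation acts like subtracting the multiplication operator $m^{-\beta}(EY_\theta)\,\omega$. The first term of (5) is the usual response of an eigenvector to this perturbation, and it vanishes when $f$ is constant. The second term comes from oscillations at the spacing of the landmarks and never vanishes. This is why eigenvalues and eigenvectors converge at exactly the same rate.

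**Remark 2.** Both errors are negligible compared with the sampling error $n^{-1/2}$ if and only if $m/n^{d/(4s)}\to\infty$. At the threshold, suppose that $\sqrt n\,m^{-\beta}\to c\in(0,\infty)$. Then (4) and the central limit theorem for $\lambda_{nk}$ [7] give

$$\sqrt n(\widehat\lambda_{nk}-\lambda_k)\Rightarrow N\big(-c\,E\tau\,\langle\omega\eta_k,\eta_k\rangle,\ \lambda_k^2\operatorname{var}\eta_k^2(X_1)\big).$$

For the next result, take two unit Poisson processes that share a Poisson process of intensity $t$ and have independent remainders. Let $\rho(t)$ be the expected product of their values of $W$, and put $v=\int_0^1\rho(t)\,dt$.

**Theorem 2.** *Suppose that $\partial\mathcal X$ is $C^1$ and that $m\le n^{1-\varepsilon}$ for some $\varepsilon>0$. Then there are constants $b_{m,n}\to E\tau\,\langle\omega\eta_k,\eta_k\rangle$ such that*

$$\sqrt m\,\big\{m^\beta(\lambda_{nk}-\widehat\lambda_{nk})-b_{m,n}\big\}\Rightarrow N\big(0,\varsigma^2(\eta_k)\big),$$

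*where*

$$\varsigma^2(\eta)=v\int\omega^2\eta^4dF-\Big(EW\int\omega\eta^2dF\Big)^2,\qquad \varsigma^2(\eta_k)>0. \tag{8}$$

**Remark 3.** For continuous $\eta$, let $V$ be the squared worst-case error of the optimally weighted quadrature for $\int u\eta\,dF$ with nodes $X_1,\dots,X_m$. This is also the posterior variance in Bayesian quadrature. The proof shows that $m^\beta EV\to E\tau\,\langle\omega\eta,\eta\rangle$ and that $m^{\beta+1/2}(V-EV)\Rightarrow N(0,\varsigma^2(\eta))$. Thus the known order $m^{-\beta}$ [14,15] is sharpened to a limit law.

Finally, let $\mathbb H$ be a half-space. For $\Omega=\mathbb R^d$ or $\Omega=\mathbb H$, define the Faber–Krahn constant

$$\Lambda(\Omega)=\inf_u\ \frac{|u|_s^2\ |\{u\ne0\}\cap\Omega|^{\beta}}{\int_\Omega u^2},$$

where $u\in H^s(\mathbb R^d)$ has compact support and is not identically zero on $\Omega$.

**Theorem 3.** *Suppose that $\partial\mathcal X$ is $C^1$ and that $m/n\to0$. Then, in probability,*

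$$\Big(\frac m{\log m}\Big)^{\beta}\|\boldsymbol\Delta\|\to\max\Big\{\frac{\max_{\mathcal X}\omega}{\Lambda(\mathbb R^d)},\ \Big(1-\frac1d\Big)^{\beta}\,\frac{\max_{\partial\mathcal X}\omega}{\Lambda(\mathbb H)}\Big\}\in(0,\infty). \tag{9}$$

*The second term is omitted when $d=1$.*

**Remark 4.** The spectral norm is determined by one exceptional region without landmarks, whereas a fixed eigenpair averages over all gaps. Bounding the errors (4) and (5) through $\|\boldsymbol\Delta\|$ therefore loses a power of $\log m$. The proof also gives the exact asymptotics of the worst-case $L_2(F)$ error of kernel interpolation at random points, whose order is known from [14].

## 3. Technical lemmas

Lemmas 1 and 2 lead to the regularity estimates of Lemma 3. From these, Lemma 4 shows that the error kernel depends mainly on nearby landmarks. Lemma 5 identifies its local limit, and Lemma 6 removes the effect of the boundary. Theorems 1 and 2 follow from Lemmas 5 and 6. Theorem 3 needs only Lemma 1. Positive constants $c$ and $C$ may change from line to line and do not depend on $m$ or $n$.

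The reproducing kernel Hilbert space of $K$ is $H^s=H^s(\mathbb R^d)$, with inner product $\langle u,w\rangle_A=(2\pi)^{-d}\int A\,\hat u\,\overline{\hat w}$. For a closed set $Z$, let $N(Z)$ be the subspace of functions vanishing on $Z$. Let $G_Z$ be its reproducing kernel, and write $G_Zg=\int G_Z(\cdot,y)g(y)\,dy$. For $x\notin Z$, put

$$\sigma_Z(x)=G_Z(x,x)^{1/2},\qquad \psi_{Z,x}=G_Z(\cdot,x)/\sigma_Z(x).$$

The unit vector $\psi_{Z,x}$ spans the orthogonal complement of $N(Z\cup\{x\})$ in $N(Z)$. Hence

$$G_{Z\cup\{x\}}=G_Z-\psi_{Z,x}\otimes\psi_{Z,x}. \tag{10}$$

With $Z_m=\{X_1,\dots,X_m\}$ and $G=G_{Z_m}$, Eq. (2) gives

$$\boldsymbol\Delta=\frac1n[G(X_i,X_j)],\qquad \|\boldsymbol\Delta\|=\sup\Big\{\frac1n\sum_{i=1}^n u(X_i)^2:\ u\in N(Z_m),\ \|u\|_A\le1\Big\}. \tag{11}$$

*Rescaling at $(x,r)$* means replacing $u$ by $r^{-\nu}u(x+r\,\cdot)$. It preserves $|\cdot|_s$ and replaces $A$ by $A_r(\xi)=r^{2s}A(\xi/r)$. Put $A_0(\xi)=|\xi|^{2s}$ and $r_*=\operatorname{diam}\mathcal X$. Uniformly in $0\le r\le r_*$,

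$$c|\xi|^{2s}\le A_r(\xi)\le C(1+|\xi|)^{2s},\quad |\nabla A_r(\xi)|\le C(1+|\xi|)^{2s-1},\quad |\check A_r(y)|\le C|y|^{-d-2s}\ \ (y\neq0). \tag{12}$$

Here $\check A_r$ is the inverse Fourier transform, and the last bound is the standard kernel estimate for symbols satisfying (3) [23, Chapter VI, §4]. Also by (3),

$$\sup_\xi\,(1+|\xi|)^{-2s}|A_r(\xi)-A_0(\xi)|\to0\qquad(r\to0). \tag{13}$$

Let $|u|_{s,U}$ be the Sobolev–Slobodeckij seminorm on $U$, normalized so that $|u|_{s,\mathbb R^d}=|u|_s$. Its square is superadditive over disjoint sets, and $\int|u|^2_{s,B(x,r)}dx\le Cr^d|u|_s^2$.

Fix $\chi\in C_c^\infty(B_2)$ with $0\le\chi\le1$ and $\chi=1$ on $B_1$. Put $\chi_{x,r}=\chi((\cdot-x)/r)$ and $\chi_r=\chi_{0,r}$, and define the local energy

$$e_u(x,r)=|\chi_{x,r}u|_s .$$

On functions supported in $B_2$, the seminorm $|\cdot|_s$ is equivalent to the $H^s$ norm. Rescaling therefore gives

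$$\sup_{B(x,r)}|u|\le Cr^\nu e_u(x,r),\qquad \|\chi_{x,r}u\|_A\le Ce_u(x,r)\ \ (r\le r_*),\qquad e_u(x,r)\le C_t\,e_u(x,tr)\ \ (t\ge2), \tag{14}$$

with $C_t$ locally bounded in $t$. Choose $\vartheta>0$ so that $B(x,r)\cap\mathcal X$ contains a ball of radius $2\vartheta r$ whenever $x\in\mathcal X$ and $r\le r_*$.

The first lemma is a known inequality for functions with scattered zeros [16]. We include its short proof.

**Lemma 1.** *There is $L_0>1$ with the following property. Suppose that every point of some ball of radius $\vartheta$ in $B_1$ lies within $1/L_0$ of a zero of $u\in H^s(B_3)$. Then $\|u\|_{H^s(B_3)}\le C|u|_{s,B_3}$.*

**Proof.** Otherwise there are functions of norm one, with seminorms tending to zero, whose zeros become dense in such balls. By compact embedding, a subsequence converges in $H^s(B_3)$, hence uniformly, to a polynomial of norm one. This polynomial vanishes on a ball, which is impossible. □

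Call $Z$ *$h$-fine* in $U$ if every point of $U$ lies within $h/L_0$ of $Z$. Suppose that $Z$ is $h$-fine in $\mathcal X$, where $h\le r_*$, and let $u\in N(Z)$. Lemma 1 gives $e_u(x,r)\le C|u|_{s,B(x,3r)}$ for $x\in\mathcal X$ and $h\le r\le r_*$. For larger $r$ we have $e_u(x,r)\le C\|u\|_A$ directly. Thus, for all $x\in\mathcal X$ and $r\ge h$,

$$e_u(x,r)\le C\|u\|_A,\qquad \int_{\mathcal X}e_u(x,r)^2dx\le Cr^d\|u\|_A^2, \tag{15}$$

$$\sup_{B(x,h)}|u|\le Ch^\nu|u|_{s,B(x,3h)},\qquad \|u\|_{L_2(\mathcal X)}\le Ch^s|u|_s. \tag{16}$$

If $Z$ is $h$-fine in $\mathbb R^d$, these bounds hold with $\mathbb R^d$ in place of $\mathcal X$. If in addition $Z^c$ is bounded, we may replace $A$ by $A_0$ here and in Lemmas 3(a) and 4.

We also need a Caccioppoli inequality. Suppose that $u\in H^s_{\rm loc}$ and

$$T(u):=\int|u(y)|(1+|y|)^{-d-2s}dy<\infty.$$

For compactly supported $w\in H^s$, define $\langle u,w\rangle_{A_r}$ by cutting off $u$ near the support of $w$ and using the kernel $\check A_r$ for the remainder. Then

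$$e_u(0,1)^2\le C\,|\langle u,\chi^2u\rangle_{A_r}|+C\big\{\|\chi_4u\|_{H^{s-1/2}}+T(u)\big\}^2. \tag{17}$$

To see this, note that in Fourier variables the commutator $[A_r(D),\chi]$ has kernel proportional to $\{A_r(\xi)-A_r(\xi')\}\hat\chi(\xi-\xi')$. By (12) and Schur's test, it is bounded from $H^{s-1}$ to $H^{-s}$. Hence $\|\chi u\|^2_{A_r}$ differs from $\langle\chi_4u,\chi^2u\rangle_{A_r}$ by at most $Ce_u(0,1)\|\chi_4u\|_{H^{s-1}}$. The part $(1-\chi_4)u$ contributes at most $Ce_u(0,1)T(u)$, and (17) follows.

By (14), we also have

$$T(u)\le C\sum_{j\ge0}2^{-j(s+d/2)}e_u(0,2^j). \tag{18}$$

**Lemma 2.** *Let $u\in H^s_{\rm loc}$ vanish on $\{y_d\le0\}$, and suppose that $e_u(0,R)=O(R^\gamma)$ as $R\to\infty$ for some $\gamma<d/2$. If $\langle u,\varphi\rangle_{A_0}=0$ for all $\varphi\in C_c^\infty(\{y_d>0\})$, then $u=0$.*

**Proof.** By translation and mollification, the equation holds for every compactly supported $\varphi\in H^s$ vanishing on $\{y_d\le0\}$. So the first term on the right of (17), with $r=0$, is zero for every function satisfying the hypotheses.

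Fix a vector $t$ with $t_d=0$, and let $u^t=u(\cdot+t)-u$. The rescaling $w$ of $u^t$ at $(0,R)$ is a difference, with step $t/R$, of a function whose $H^s(B_9)$ norm is $O(R^\gamma)$. Hence $\|\chi_4w\|_{H^{s-1/2}}=O(R^{\gamma-1/2})$. Using this estimate at the radii $2^jR$ also gives $T(w)=O(R^{\gamma-1/2})$. By (17), $u^t$ satisfies the hypotheses with $\gamma-1/2$ in place of $\gamma$.

A function satisfying the hypotheses with a negative exponent has zero seminorm on every ball. It is then a polynomial vanishing on a half-space, and so it is zero. Therefore, if $u\ne0$, there is a nonzero iterated difference of $u$, possibly $u$ itself, all of whose further tangential differences vanish. It has the form $U(y_d)$, where $U\in H^s_{\rm loc}(\mathbb R)$ is supported in $[0,\infty)$. By (14), $U(y)=O(y^{\nu+\gamma})=o(y^s)$ as $y\to\infty$. Integrating out the other variables shows that the tempered distribution $\Phi=|D|^{2s}U$ is supported in $(-\infty,0]$.

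We now use a Wiener–Hopf factorization. The transform $\hat U$ is holomorphic in the lower half-plane, $\hat\Phi$ is holomorphic in the upper half-plane, and $\hat\Phi=|\xi|^{2s}\hat U$ on $\mathbb R\setminus\{0\}$. Thus $(iz)^s\hat U(z)$ and $(-iz)^{-s}\hat\Phi(z)$ have the same distributional boundary values there. Together they define a holomorphic function $P$ on $\mathbb C\setminus\{0\}$.

This function is bounded by a power of $|z|+|\operatorname{Im}z|^{-1}$, up to a constant. Averaging the subharmonic function $\log|P|$ over the disc of radius $|z|/2$ about $z$ bounds it by a power of $|z|+|z|^{-1}$. Hence $P$ is a Laurent polynomial. It follows that $U$ is a finite linear combination of the distributions $y_+^{s+j}/(s+j)!$, $j\in\mathbb Z$, where those with $s+j$ a negative integer are the Dirac mass and its derivatives.

The smallest index that occurs is nonnegative, because $U\in H^s_{\rm loc}$. The largest is negative, because $U(y)=o(y^s)$. So $U=0$, a contradiction. □

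Call $u\in N(Z)$ *harmonic* in an open set if it is orthogonal to all elements of $N(Z)$ supported in that set.

**Lemma 3.** *(a) Let $Z$ be $h$-fine in $B(x,\ell)$, where $h\le\ell\le r_*$. If $u\in N(Z)$ is harmonic in $B(x,\ell)$, then*

$$e_u(x,h)\le C\sup_{r\ge\ell}\,(h/r)^se_u(x,r).$$

*(b) Let $\partial\mathcal X$ be $C^1$, let $Z\subset\mathcal X$ be $h$-fine in $\mathcal X$, and let $u=G_Zg$ with $|g|\le\mathbb 1_{\mathcal X}$. Then, for every $\varepsilon\in(0,d/2)$,*

$$e_u(x,h)\le C_\varepsilon h^{s+d/2-\varepsilon}\qquad(x\in\mathcal X).$$

**Proof.** Put $\gamma=s$ in case (a). Put $\gamma=d/2-\varepsilon$ and $\ell=r_*$ in case (b). Write $e(r)=e_u(x,r)$ and $M(r)=\sup_{t\ge1}t^{-\gamma}e(tr)$. We claim that there is a constant $L\ge2$ such that

$$e(r)\le\tfrac12M(r)\qquad\text{for }Lh\le r\le\ell/L, \tag{19}$$

provided in case (b) that $M(r)\ge Lh^sr^{d/2}$.

Otherwise take counterexamples with $L\to\infty$, so that $r\to0$ and $h/r\to0$. Rescale $u$ at $(x,r)$ and divide by $M(r)$. The resulting functions $w$ satisfy $e_w(0,1)>1/2$ and $e_w(0,t)\le t^\gamma$ for $t\ge1$. A subsequence converges to some $w_\infty$ weakly in $H^s_{\rm loc}$, strongly in $H^{s-1/2}_{\rm loc}$, and locally uniformly. Since $\gamma<s+d/2$, the series (18) converges uniformly along the sequence, and $T(w-w_\infty)\to0$.

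In case (a), the zeros become dense in $\mathbb R^d$, so $w_\infty=0$. In case (b), we may assume that the rescaled domains converge to $\mathbb R^d$ or to a half-space, and $w_\infty$ vanishes on this limit set. Outside $\mathcal X$ there is neither a source nor a point of $Z$. By (12) and (13), $\langle w_\infty,\varphi\rangle_{A_0}=0$ for all test functions $\varphi$ supported away from the limit set. Lemma 2 again gives $w_\infty=0$.

Thus the second term on the right of (17) tends to zero. The first term is zero in case (a). In case (b), applying (16) to $\chi_{x,r}u$ bounds it by

$$CM(r)^{-2}\Big|\int g\chi_{x,r}^2u\Big|\le CM(r)^{-2}r^{d/2}h^se(r)\le C/L.$$

Hence $e_w(0,1)\to0$. This contradiction proves (19).

Let $S=\sup_{r\ge Lh}r^{-\gamma}e(r)$, which is finite, and note that $M(r)\le r^\gamma S$ for $r\ge Lh$. In case (a), (19) gives $S\le\sup_{r\ge\ell/L}r^{-\gamma}e(r)$.

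In case (b), (16) gives $\|u\|_A^2=\int gu\le Ch^s\|u\|_A$. So $e(r)\le Ch^s$ for all $r\ge h$, by (15). At every $r\ge Lh$ where (19) does not apply, we therefore have $r^{-\gamma}e(r)\le Ch^s$. Hence $S\le Ch^s$. Both assertions now follow from the last inequality in (14). □

**Lemma 4.** *Let $x\in\mathcal X$ and $2h\le\ell\le r_*$. Let $Z\subset Z'$ be closed sets that agree in $B(x,\ell)$ and do not contain $x$. Suppose that $Z$ is $h$-fine in $\mathcal X\cup B(x,\ell)$. Write $\sigma,\psi$ and $\sigma',\psi'$ for the quantities associated with $(Z,x)$ and $(Z',x)$. Then, for every $w\in N(Z)$ orthogonal to $N(Z')$,*

$$|w(x)|\le C\sigma'\sup_{r\ge\ell}\,(h/r)^se_w(x,r),\qquad\text{and}\qquad 0\le1-\sigma'/\sigma\le C(h/\ell)^{2s}. \tag{20}$$

*If, moreover, $Z$ is $h$-fine in $\mathbb R^d$ and contains $B(x,r_*)^c$, then*

$$\|\psi\|_1\le Ch^{\nu+d},\qquad h^{-d}\|\psi-\psi'\|_1+\|\psi-\psi'\|_\infty\le Ch^\nu(h/\ell)^\nu. \tag{21}$$

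**Proof.** The function $w$ is harmonic in $B(x,\ell)$. Also $\chi_{x,h}w\in N(Z')$, so $|w(x)|\le C\sigma'e_w(x,h)$. Lemma 3(a) now gives the first inequality in (20).

Apply this inequality to $w=(G_Z-G_{Z'})(\cdot,x)$, for which $w(x)=\|w\|_A^2=\sigma^2-\sigma'^2$. With (15), we obtain $\sigma^2-\sigma'^2\le C(h/\ell)^{2s}\sigma'^2$. This proves the second inequality.

For (21), note that $\|\psi-\psi'\|_A^2=2(1-\sigma'/\sigma)$. By (16),

$$\|\psi-\psi'\|_\infty\le Ch^\nu(h/\ell)^s,\qquad \|\psi-\psi'\|_{L_1(B(x,\ell))}\le C\ell^{d/2}h^s(h/\ell)^s=Ch^{\nu+d}(h/\ell)^\nu.$$

Next let $h\le r\le r_*$, and let $g\in L_2$ vanish on $B(x,r)$. Then $u=G_Zg$ is harmonic in this ball, and $\|u\|_A\le Ch^s\|g\|_2$. By Lemma 3(a),

$$\Big|\int g\psi\Big|=|u(x)|/\sigma\le Ce_u(x,h)\le C(h/r)^sh^s\|g\|_2.$$

Thus $\|\psi\|_{L_2(B(x,r)^c)}\le Ch^s(h/r)^s$. Summing over dyadic annuli gives $\|\psi\|_{L_1(B(x,r)^c)}\le Ch^{\nu+d}(h/r)^\nu$, and the same bound holds for $\psi'$. Taking $r=\ell$ completes the second bound in (21). Taking $r=h$ and using $\|\psi\|_\infty\le Ch^\nu$ gives the first. □

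These estimates do not require the points of $Z$ to be separated, so they apply directly to random landmarks.

We first apply them with an additional zero condition outside the domain. Put $Z_m'=Z_m\cup\overline{\mathcal X^c}$ and $G'=G_{Z_m'}$. For an interior point $x$, let $\delta=\delta(x)=\{mf(x)\}^{-1/d}$. Let $\Psi_{m,x}$ be the rescaling of $\psi_{Z_m',x}$ at $(x,\delta)$, and put $\Gamma_{m,x}=\Psi_{m,x}(0)\Psi_{m,x}$. Then

$$G'(x,x+\delta y)=m^{1-\beta}\omega(x)\,\Gamma_{m,x}(y). \tag{22}$$

For $R=1,2,4,\dots$, define $\Psi^R_{m,x}$ in the same way from $Z'_m\cup B(x,R\delta)^c$. For the Poisson process, put $\Psi^R=\Gamma^R/\Gamma^R(0)^{1/2}$. Write $\|\cdot\|_*=\|\cdot\|_1+\|\cdot\|_\infty$. For a continuous function $\eta$ on $\mathcal X$, put $g=\eta f\mathbb 1_{\mathcal X}$ and

$$V=\int g\,Gg,\qquad V'=\int g\,G'g.$$

**Lemma 5.** *(a) The functions $\Psi^R$ converge almost surely in $\|\cdot\|_*$ to a limit $\Psi$, so that $\Gamma=\Psi(0)\Psi$ and $W=(\int\Psi)^2$. For every $p\ge1$, uniformly in $m$ and $x$,*

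$$E\|\Psi_{m,x}\|_*^p+E\|\Psi\|_*^p\le C_p,\qquad E\|\Psi_{m,x}-\Psi^R_{m,x}\|_*^p+E\|\Psi-\Psi^R\|_*^p\le C_pR^{-p\nu/2}. \tag{23}$$

*(b) For distinct interior points $x,x'$, the pair $(\Psi_{m,x},\Psi_{m,x'})$ converges in law to two independent copies of $\Psi$. Moreover, $m^\beta EV'\to E\tau\,\langle\omega\eta,\eta\rangle$.*

*(c) We have $E\tau>0$, and neither $\tau$ nor $W$ is almost surely constant.*

**Proof.** (a) The function $\Psi^R_{m,x}$ has bounded seminorm and vanishes outside $B_R$. Hence $\|\Psi_{m,x}^R\|_*\le CR^{\nu+d}$ for every configuration. It equals $\Psi_{m,x}$ once $R\delta\ge r_*$.

For $R\delta<r_*$, put $h=R^\varepsilon\delta$ with $\varepsilon=\nu/(4s)$. By a union bound, $Z_m'\cup B(x,2R\delta)^c$ is $h$-fine in $\mathbb R^d$ except with probability $CR^d\exp(-cR^{\varepsilon d})$. When it is $h$-fine and $R$ exceeds a constant, (21) with $\ell=R\delta$ gives

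$$\|\Psi^{2R}_{m,x}-\Psi^R_{m,x}\|_*\le CR^{\varepsilon(\nu+d)-(1-\varepsilon)\nu}=CR^{-\nu/2}.$$

In the remaining cases use the deterministic bound. Summing over dyadic $R$ proves (23) for the sample. The problem with symbol $A_0$ is scale invariant, so the same proof applies to $\Pi$. It also applies, with the same constants, to every Poisson process of intensity at least one.

(b) Fix $R$. The rescaled landmarks in $B(x,R\delta(x))$ and $B(x',R\delta(x'))$ converge in total variation to independent copies of $\Pi\cap B_R$. By (13), the ratio $\|u\|_{A_\delta}/|u|_s$ tends to one uniformly over nonzero functions vanishing outside $B_R$.

For a given configuration, let $\psi_\delta$ and $\psi_0$ be the normalized representers for these two norms. Then

$$|\psi_\delta-\psi_0|_s^2=|\psi_\delta|_s^2+1-2\psi_\delta(0)/\psi_0(0)\to0,$$

uniformly over configurations. This proves convergence of the truncated pair, and (23) removes the truncation. By (22),

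$$m^\beta V'=\int_{\mathcal X}\eta(x)\omega(x)\int\Gamma_{m,x}(y)\,g(x+\delta y)\,dy\,dx.$$

The limit of the expectation follows from (23) and dominated convergence.

(c) Take $\eta=1$ and a grid of cubes of side $m^{-1/d}$. Let $J$ count the cubes inside $\mathcal X$ that contain no landmark, so that $EJ\ge cm$. Let $u$ be a sum of identical nonnegative smooth bumps of height one, with one bump in each of these cubes. Then $\int gu\ge cJ/m$. Interpolation between integer Sobolev norms gives $\|u\|_A^2\le CJm^{\beta-1}$. Thus $V'\ge cJm^{-\beta-1}$, and (b) gives $E\tau>0$.

Suppose that $\tau$ equals a constant $c$ almost surely. The Poisson process with intensity two in $B_R$ and one outside has a law equivalent to that of $\Pi$, so it also has $\tau=c$. Letting $R\to\infty$ and using (23), we find that $\tau=c$ for the process of constant intensity two. Scaling instead gives the value $2^{-\beta}c$. Hence $c=0$, a contradiction. The same argument applies to $W$, with the factor $2^{-\beta-1}$, since $W=0$ forces $\tau=0$. □

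From now until the proof of Theorem 3, put $h=m^{-1/d}\log^2m$. The set $Z_m$ is $h$-fine in $\mathcal X$ except with probability $O(m^{-p})$ for every $p$. By (10), adding a landmark at $x$ lowers $V$ and $V'$ by

$$D(x)=\frac{(Gg)(x)^2}{G(x,x)},\qquad D'(x)=\frac{(G'g)(x)^2}{G'(x,x)},$$

respectively. Both are always bounded by a constant.

**Lemma 6.** *Let $c_0=\min(\nu,1/2)$. If $m$ is large and $Z_m$ is $h$-fine in $\mathcal X$, then*

$$0\le V-V'\le Ch^{2s+c_0},\qquad \int_{\mathcal X}(G-G')(x,x)\,dx\le Ch^{2\nu+c_0}. \tag{24}$$

*If $\partial\mathcal X$ is $C^1$, then also*

$$\int_{\mathcal X}(D-D')^2dx\le Ch^{4s+2d+c_0/2}. \tag{25}$$

**Proof.** Put $\ell=h^{1/2}$, and let $\mathcal X_\ell$ consist of the points of $\mathcal X$ farther than $\ell$ from the boundary. Then $|\mathcal X\setminus\mathcal X_\ell|\le C\ell$. Lemma 4 applies on $\mathcal X_\ell$ with $Z=Z_m$ and $Z'=Z_m'$. Since $\sigma^2\le Ch^{2\nu}$ on $\mathcal X$, the second bound in (24) follows from (20).

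The function $w=(G-G')g$ is orthogonal to $N(Z_m')$. Bound the square of the supremum in (20) by a sum over dyadic radii, and use (15). This gives

$$\int_{\mathcal X_\ell}\frac{w^2}{\sigma'^2}\le C\sum_{j\ge0}\Big(\frac h{2^j\ell}\Big)^{2s}(2^j\ell)^d\|w\|_A^2\le Ch^{d+\nu}\|w\|_A^2. \tag{26}$$

Using (26) on $\mathcal X_\ell$ and (16) on the remaining strip, we get

$$V-V'=\|w\|_A^2=\int gw\le Ch^s(h^{\nu/2}+\ell^{1/2})\|w\|_A.$$

This proves (24).

For (25), Lemma 3(b) with $\varepsilon=c_0/8$ gives $D(x)\le Ce_{Gg}(x,h)^2\le Ch^{2s+d-c_0/4}$. Eq. (21) gives $D'\le Ch^{2s+d}$. These two bounds suffice on the strip. On $\mathcal X_\ell$,

$$|\sqrt D-\sqrt{D'}|\le|w|/\sigma'+\sqrt{D'}\,(1-\sigma'/\sigma).$$

By (20) and (26), the square of the right side has integral at most $Ch^{2s+d+c_0}$. Multiplying by the bound for $(\sqrt D+\sqrt{D'})^2$ proves (25). □

**Proof of Theorem 1.** Cover $\mathcal X$ by balls of radius $h$, centered in $\mathcal X$, whose triples have bounded overlap. With probability tending to one, each ball contains at most $Cnh^d$ sample points. Eqs. (11) and (16) then give

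$$\|\boldsymbol\Delta\|=O_p(h^{2s}). \tag{27}$$

Let $\boldsymbol\Delta'=n^{-1}[G'(X_i,X_j)]$ and $\boldsymbol B=\boldsymbol\Delta-\boldsymbol\Delta'$, so that $0\le\boldsymbol B\le\boldsymbol\Delta$. For continuous $\eta$, write $\boldsymbol\eta=n^{-1/2}(\eta(X_1),\dots,\eta(X_n))^T$. Taking expectations given the landmarks and using (24), we obtain

$$\boldsymbol\eta^T\boldsymbol B\boldsymbol\eta=O_p(h^{2s+c_0}),\qquad \operatorname{tr}\boldsymbol B=O_p(h^{2\nu+c_0}).$$

Now $\|\boldsymbol B\boldsymbol\eta\|^2\le\|\boldsymbol\Delta\|\,\boldsymbol\eta^T\boldsymbol B\boldsymbol\eta$ and $\|\boldsymbol B\|_F^2\le\|\boldsymbol\Delta\|\operatorname{tr}\boldsymbol B$. The factor $h^{c_0}$ absorbs all logarithms, so

$$\|\boldsymbol B\boldsymbol\eta\|=o_p(m^{-\beta}),\qquad\operatorname{tr}\boldsymbol B=o_p(m^{1-\beta}),\qquad\|\boldsymbol B\|_F^2=o_p(m^{1-2\beta}). \tag{28}$$

Let $\zeta_i$ be the $i$th entry of $m^\beta\sqrt n\,\boldsymbol\Delta'\boldsymbol\eta$. It is zero for $i\le m$. For $i>m$, given $X_i=x$, Eq. (22) gives

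$$\zeta_i=\omega(x)\,\frac mn\sum_{j>m}\Gamma_{m,x}\Big(\frac{X_j-x}\delta\Big)\eta(X_j). \tag{29}$$

Given $x$ and the landmarks, this expression is linear in $\Gamma_{m,x}$. By Rosenthal's inequality, its conditional $L_p$ norm is at most $C_p\|\Gamma_{m,x}\|_*$. By (23), all its moments are bounded, and truncation at radius $R$ causes an error that tends to zero in every $L_p$ as $R\to\infty$, uniformly in $m$ and $n$.

If $\theta>0$, the other non-landmarks in $B(x,R\delta)$ converge after rescaling to $\Pi^*\cap B_R$, independently of the landmarks. If $\theta=0$, the conditional variance of (29) is at most $C(m/n)\|\Gamma_{m,x}\|_*^2$, so the sum may be replaced by its conditional mean. In both cases, (29) converges in law to $\omega(x)\eta(x)Y^*$. Here $Y^*=\tau$ when $\theta=0$, and $Y^*=\theta\Gamma(0)+\theta\sum_{y\in\Pi^*}\Gamma(y)$ otherwise.

At two distinct points the limits are independent, as in Lemma 5(b). Computing first and second moments of the averages, and using (28), we find for all continuous $\eta$ and $\varphi$ that

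$$m^\beta\boldsymbol\varphi^T\boldsymbol\Delta\boldsymbol\eta\to EY_\theta\,\langle\omega\eta,\varphi\rangle,\qquad m^{2\beta}\|\boldsymbol\Delta\boldsymbol\eta\|^2\to EY_\theta^2\int\omega^2\eta^2dF \tag{30}$$

in probability. The same argument applied to $\omega(x)\Gamma_{m,x}(0)$ proves (6). Applied to (29) with $\omega^2,\Gamma_{m,x}^2,1$ in place of $\omega,\Gamma_{m,x},\eta$, it proves (7).

It remains to pass to eigenpairs. The empirical covariance operator of the features $K(\cdot,X_i)$ converges in Hilbert–Schmidt norm at rate $n^{-1/2}$. So do its fixed eigenvalues and eigenprojections [7]. Since $\|\cdot\|_A$ controls the uniform norm, $\|\boldsymbol u_{nj}-\boldsymbol\eta_j\|=O_p(n^{-1/2})$ for fixed $j$, up to signs and rotations within multiple eigenspaces. By (27), the limits (30) therefore remain valid with these eigenvectors.

The gap at $\lambda_{nk}$ is bounded away from zero in probability. First-order perturbation theory gives

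$$\lambda_{nk}-\widehat\lambda_{nk}=\boldsymbol\eta_k^T\boldsymbol\Delta\boldsymbol\eta_k+O_p(h^{2s}n^{-1/2}+h^{4s}), \tag{31}$$

$$\widehat{\boldsymbol u}_{nk}-\boldsymbol u_{nk}=-\sum_{j\ne k}\frac{\boldsymbol u_{nj}^T\boldsymbol\Delta\boldsymbol u_{nk}}{\lambda_{nk}-\lambda_{nj}}\,\boldsymbol u_{nj}+O_p(h^{4s}). \tag{32}$$

Eq. (4) follows from (30) and (31).

For (5), choose $J>k$ with $\lambda_J>\lambda_{J+1}$. By (30), the terms $j\le J$ of (32) give the corresponding partial sum in (5). The remaining numerators satisfy

$$m^{2\beta}\sum_{j>J}(\boldsymbol u_{nj}^T\boldsymbol\Delta\boldsymbol u_{nk})^2\to EY_\theta^2\int\omega^2\eta_k^2dF-(EY_\theta)^2\sum_{j\le J}\langle\omega\eta_k,\eta_j\rangle^2.$$

Their denominators lie within $\lambda_{J+1}+o_p(1)$ of $\lambda_k$. The system $\{\eta_j\}$ is complete in $L_2(F)$, because $1/A>0$ makes the integral operator injective. Letting $J\to\infty$ gives the last term of (5).

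Finally, $EY_\theta=(1-\theta)\{(1-\theta)E\tau+\theta E\Gamma(0)\}>0$ by Lemma 5(c). The variance is positive by the same lemma when $\theta=0$, and because of the atom at zero when $\theta>0$. □

**Proof of Theorem 2.** We first prove a central limit theorem for $V'$. Let $D_i'(x)$ be the function $D'(x)$ computed from the landmarks other than $X_i$, and put

$$\phi_i(x)=m^{\beta+1}E\{D'_i(x)\mid X_1,\dots,X_{i-1}\}.$$

The variable $V'+D_i'(X_i)$ does not depend on $X_i$. The martingale decomposition of $V'$ is therefore

$$m^{\beta+1/2}(V'-EV')=-\frac1{\sqrt m}\sum_{i=1}^m\Big\{\phi_i(X_i)-\int\phi_i\,dF\Big\}. \tag{33}$$

For a sample of $m$ landmarks,

$$D'(x)=\{mf(x)\}^{-\beta-1}\Big\{\int g(x+\delta y)\Psi_{m,x}(y)\,dy\Big\}^2.$$

By Lemma 5, $m^{\beta+1}D_i'(x)$ has uniformly bounded moments and converges in law to $\omega(x)\eta(x)^2W$. In particular, the fourth moments of the increments in (33) have sum $O(1/m)$.

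Let $i=\lceil tm\rceil$ with $0<t<1$. A product of values of $\phi_i$ is the conditional expectation of a product of values of $m^{\beta+1}D_i'$, computed from samples that share $X_1,\dots,X_{i-1}$ and have independent remainders. Near $x$, the shared points converge to a Poisson process of intensity $t$, and the remainders converge to independent processes of intensity $1-t$. The limits near distinct points are independent.

The truncation argument of Lemma 5(b) thus gives

$$E\phi_i(x)\to\omega(x)\eta(x)^2EW,\qquad E\phi_i(x)^2\to\omega(x)^2\eta(x)^4\rho(t).$$

It also shows that the covariance of $\phi_i(x)^q$ and $\phi_i(x')^q$ tends to zero for $q=1,2$ and $x\ne x'$. Consequently, in $L_2$,

$$\int\phi_i\,dF\to EW\int\omega\eta^2dF,\qquad\int\phi_i^2\,dF\to\rho(t)\int\omega^2\eta^4dF.$$

By dominated convergence in $t$, the sum of the conditional variances in (33) converges in $L_1$ to $\varsigma^2(\eta)$. Together with the fourth moment bound, this verifies the hypotheses of the martingale central limit theorem [11, Corollary 3.1]. Hence (33) converges in law to $N(0,\varsigma^2(\eta))$.

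Next, the Efron–Stein inequality and (25), applied to $m-1$ landmarks, give

$$\operatorname{var}(V-V')\le mE\int(D-D')^2dF=o(m^{-2\beta-1}).$$

So $V$ satisfies the same central limit theorem. By (24), $m^\beta EV$ has the same limit as $m^\beta EV'$.

Now take $\eta=\eta_k$, and put $Q=\boldsymbol\eta^T\boldsymbol\Delta\boldsymbol\eta$ and $U=\int\eta(x)^2G(x,x)\,dF(x)$. Then

$$E(Q\mid Z_m)=\frac{(n-m)(n-m-1)}{n^2}V+\frac{n-m}{n^2}U.$$

When $Z_m$ is $h$-fine, the variance formula for U-statistics and (16) give

$$\operatorname{var}(Q\mid Z_m)\le C\Big\{\frac1n\int_{\mathcal X}(Gg)^2+\frac1{n^2}\iint_{\mathcal X^2}G^2+\frac1{n^3}\sup_{x\in\mathcal X} G(x,x)^2\Big\}\le\frac{Ch^{4s}}n.$$

By (10) and (16), adding a point to an $h$-fine set changes $U$ by at most $Ch^{2s}$. The Efron–Stein inequality therefore gives $\operatorname{var}(U/n)\le Ch^{4s}/n$. Since $m\le n^{1-\varepsilon}$, both variances are $o(m^{-2\beta-1})$. The remainder in (31) is $o_p(m^{-\beta-1/2})$. This proves the convergence, with $b_{m,n}=m^\beta EQ$.

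To see that the variance is positive, note that $\rho(t)$ is the second moment of the conditional expectation of $W$ given the shared process. Hence $\rho(t)\ge(EW)^2$. By (23), $\rho(t)\to EW^2$ as $t\to1$. Lemma 5(c) now gives $v>(EW)^2$, and the Cauchy–Schwarz inequality gives $\varsigma^2(\eta_k)>0$. □

**Proof of Theorem 3.** Put $r=(\log m/m)^{1/d}$, let $\mu_*$ be the maximum in (9), and define

$$\mu_m=r^{-2s}\sup\Big\{\int u^2dF:\ u\in N(Z_m),\ \|u\|_A\le1\Big\}.$$

For a large constant $C_1$, the set $Z_m$ is $C_1r$-fine in $\mathcal X$ with probability tending to one. On this event $\mu_m\le C$.

Partition $\mathbb R^d$ into cubes of side $\varepsilon r$. Since $nr^d/\log m\to\infty$, Bernstein's inequality shows that, with probability tending to one, the empirical measure of every cube differs from its $F$-measure by at most $\varepsilon(\varepsilon r)^d$. Lemma 1 and the Hölder embedding of $H^s$ bound the oscillation of $u\in N(Z_m)$ on a cube containing $x\in\mathcal X$ by $C\varepsilon^cr^\nu|u|_{s,B(x,3C_1r)}$. Summing over the cubes and using (16), we get

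$$\Big|\frac1n\sum_i u(X_i)^2-\int u^2dF\Big|\le C(\varepsilon+\varepsilon^c)r^{2s}\|u\|_A^2.$$

By (11), it is enough to prove that $\mu_m\to\mu_*$. Put $\kappa=1$ for $\Omega=\mathbb R^d$ and $\kappa=1-1/d$ for $\Omega=\mathbb H$.

*Lower bound.* Take an interior point $x_0$ if $\Omega=\mathbb R^d$. Take a boundary point if $\Omega=\mathbb H$ and $d\ge2$. Take a competitor $u$ for $\Lambda(\Omega)$, and dilate it so that $f(x_0)|\{u\ne0\}\cap\Omega|$ is slightly less than $\kappa$.

A small fixed neighborhood of $x_0$ holds $m^{\kappa-o(1)}$ disjoint copies of $u(\cdot/r)$. In the boundary case we center these on $\partial\mathcal X$ and align $\mathbb H$ with the tangent half-space. For some $\kappa'<\kappa$, the set where any one copy is nonzero has $F$-measure at most $\kappa'\log m/m$. It contains no landmark with probability at least $m^{-\kappa'-o(1)}$.

These events are pairwise negatively correlated. By Chebyshev's inequality, one of them occurs with probability tending to one, and the corresponding copy belongs to $N(Z_m)$. By (13), it gives a lower bound for $\mu_m$ arbitrarily close to $f(x_0)\int_\Omega u^2/|u|_s^2$. Optimizing over $u$ gives $\kappa^\beta\omega(x_0)/\Lambda(\Omega)$, and optimizing over $x_0$ gives $\mu_*$. In particular, $\mu_*$ is finite.

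*Upper bound.* Call a cube of side $\varepsilon r$ *empty* if it lies in $\mathcal X$ and contains no landmark. For fixed $\varepsilon$ and $R$, the following hold with probability tending to one.

(i) For every $x\in\mathcal X$, the empty cubes in $B(x,Rr)$ have total $F$-measure at most $(1+\varepsilon)r^d$. If this ball meets $\partial\mathcal X$, their total $F$-measure is at most $(1-1/d+\varepsilon)r^d$.

(ii) All empty cubes together have volume at most $m^{-c(\varepsilon)}$, for some $c(\varepsilon)>0$.

Indeed, the two cases of (i) involve $O(m^\kappa)$ possible unions of cubes. A union with $F$-measure above $(\kappa+\varepsilon)r^d$ contains no landmark with probability at most $m^{-\kappa-\varepsilon}$. Statement (ii) follows from Markov's inequality.

Every subsequence has a further subsequence along which, almost surely, fineness, (i) and (ii) hold eventually for each rational $\varepsilon$ and $R$. Fix such a realization. We show that every limit point $\mu>0$ of $\mu_m$ is at most $\mu_*$, passing to further subsequences as needed.

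Let $u_m$ attain $\mu_m$ with $\|u_m\|_A=1$, and fix a small $\varepsilon$. Apply Lemma 1 at a radius equal to a large constant times $\varepsilon r$. It shows that the points farther than $r$ from all centers of empty cubes contribute at most $C\varepsilon^{2s}r^{2s}$ to $\int u_m^2dF$.

By (i), there are $J=J(\varepsilon)$ and a sequence $R_m\to\infty$, with $R_m\le\log m$, such that every ball of radius $R_m^2r$ contains at most $J$ of these centers. Let $U_m$ be the union of the balls of radius $R_mr$ about the centers. For large $m$, each connected component of $U_m$ contains at most $J$ centers. By (ii), $|U_m|\to0$.

We have $|u_m|_{s,U_m}\le1+o(1)$. To see this, split $u_m$ at a large fixed frequency. By (3), the seminorm of the high-frequency part is bounded by a number arbitrarily close to one. The low-frequency part has bounded derivatives, so its squared seminorm on $U_m$ is $O(|U_m|)$.

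For each component, divide the integral of $r^{-2s}u_m^2\,dF$ over the points within $r$ of its centers by the squared seminorm on the component. By superadditivity, one of these ratios is at least $\mu-C\varepsilon^{2s}-o(1)$. Along a subsequence, the centers of that component split into at most $J$ groups of diameter $O(r)$, whose mutual distances divided by $r$ tend to infinity. Apply superadditivity once more, to disjoint balls about these groups. We obtain $x_m\in\mathcal X$, a constant $R_0$ and a sequence $R_m'\to\infty$ such that

$$r^{-2s}\int_{B(x_m,R_0r)}u_m^2\,dF\ge\{\mu-C\varepsilon^{2s}-o(1)\}\,|u_m|^2_{s,B(x_m,R_m'r)}>0. \tag{34}$$

Rescale $u_m$ at $(x_m,r)$, and normalize its seminorm on $B_{R_m'}$ to one. By Lemma 1, a subsequence converges weakly in $H^s_{\rm loc}$ and locally uniformly. The limit $u$ satisfies $|u|_{s,\mathbb R^d}\le1$ and $e_u(0,t)\le C$ for all large $t$.

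We may assume that $x_m\to x_0$ and that the rescaled domains converge to $\Omega$. Here $\Omega$ is $\mathbb R^d$ or a half-space, and in the second case $x_0\in\partial\mathcal X$. By (34),

$$f(x_0)\int_\Omega u^2\ge\mu-C\varepsilon^{2s}.$$

Every compact subset of $\{u\ne0\}\cap\operatorname{int}\Omega$ is eventually covered by rescaled empty cubes of any sufficiently small fixed side. Hence (i) gives $f(x_0)|\{u\ne0\}\cap\Omega|\le\kappa$. For small $\varepsilon$, this excludes the half-space when $d=1$.

Finally, the functions $\chi_tu$ have bounded seminorm and agree with $u$ on $B_t$. They therefore converge weakly to $u$ for this seminorm. By Mazur's lemma, convex combinations of them, with indices $t$ tending to infinity, converge strongly. These combinations have compact support and vanish wherever $u$ does. The definition of $\Lambda$ and Fatou's lemma now give

$$\mu-C\varepsilon^{2s}\le f(x_0)\int_\Omega u^2\le\kappa^\beta\omega(x_0)/\Lambda(\Omega)\le\mu_*.$$

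Letting $\varepsilon\to0$ completes the proof. □

## 4. Examples

**Example 1.** Let $d=s=1$, so that $\beta=2$. The points of $\Pi$ adjacent to the origin are $-\xi_1$ and $\xi_2$, where $\xi_1,\xi_2$ are independent standard exponential variables. The function $\Gamma$ is the tent function on $[-\xi_1,\xi_2]$ with peak $\Gamma(0)=\xi_1\xi_2/(\xi_1+\xi_2)$. Hence $\tau=\xi_1\xi_2/2$, and direct integration gives

$$EY_\theta=\frac{(1-\theta)(3-\theta)}6,\qquad EY_\theta^2=\frac{(1-\theta)(15-14\theta+2\theta^2)}{15},\qquad E\Gamma(0)=\frac13,\qquad EW=1.$$

Also $\Lambda(\mathbb R)=\pi^2$.

These constants apply to the Brownian covariance kernel $K(x,y)=x\wedge y$ under $U(0,1)$, which is the first example of [5]. Although this kernel is not stationary, its $G'$ is exactly the kernel of Lemma 5 with $A_0(\xi)=\xi^2$. It is a Brownian bridge covariance on each spacing of the landmarks. The kernels $G$ and $G'$ differ only on the last spacing, so Lemma 6 is immediate and the proofs of Theorems 1 and 2 apply. The operator norm of $G'$ is $\pi^{-2}$ times the square of the largest spacing, which gives (9) as well.

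For $\eta=1$, $V'$ is one twelfth of the sum of the cubed spacings. The central limit theorem for spacings [18] gives the limit variance

$$\operatorname{var}(\xi_1^3/12)-\operatorname{cov}(\xi_1^3/12,\xi_1)^2=5/2.$$

Comparison with (8) shows that $v=7/2$. The Brownian eigenfunctions have $\int\eta_k^4=3/2$, so $\varsigma^2(\eta_k)=17/4$. When $m/n\to0$, we obtain, in probability and for every fixed $k$,

$$\lambda_{nk}-\widehat\lambda_{nk}\sim\frac1{2m^2},\qquad \|\widehat{\boldsymbol u}_{nk}-\boldsymbol u_{nk}\|\sim\frac{\sqrt3}{2\lambda_km^2},\qquad \|\boldsymbol\Delta\|\sim\Big(\frac{\log m}{\pi m}\Big)^2.$$

In the experiment of [5], $m=\sqrt n$ and the largest eigenvalue is $4/\pi^2$. The eigenvalue and eigenvector errors are therefore asymptotic to $1/(2n)$ and $\sqrt3\pi^2/(8n)$. The exponent estimated there as about $-0.8$ is exactly $-1$.

The Marchenko–Pastur formula would predict the trace error $mt_m$, where $\sum_j\lambda_j/(\lambda_j+t_m)=m$. This prediction is asymptotic to $1/(4m)$, whereas (6) gives $1/(3m)$.

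**Example 2.** Let $K(x,y)=e^{-|x-y|}/(8\pi)$ in dimension three. Then $A(\xi)=(1+|\xi|^2)^2$ and $\beta=4/3$. Eigenvalue and eigenvector errors have exact order $m^{-4/3}$. They are negligible against the sampling error if and only if $m/n^{3/8}\to\infty$.

Here $\Lambda(\mathbb R^3)$ is the constant in Rayleigh's clamped plate problem. Indeed, the gradient of $u\in H^2$ has Lebesgue value zero at almost every zero of $u$. The spectral synthesis theorem [1, Theorem 9.1.3] states that $u\in H_0^2(U)$ when $u$ and $\nabla u$ vanish quasi-everywhere outside the open set $U$. Thus every competitor lies in $H_0^2(U)$ for an open set $U$ of volume arbitrarily close to $|\{u\ne0\}|$.

Ashbaugh and Benguria [2] proved that the ball minimizes the first clamped eigenvalue of the bilaplacian among three-dimensional domains of a given volume. Therefore

$$\Lambda(\mathbb R^3)=(4\pi/3)^{4/3}z_0^4,$$

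where $z_0\approx3.9266$ is the first positive root of $\tan z=\tanh z$. We do not have closed forms for $\Lambda(\mathbb H)$ or for the moments of $Y_\theta$ in this example.

## Notation

- $\nu=s-d/2$, $\beta=2s/d$, $\omega=f^{1-\beta}$.
- $\boldsymbol\Delta=\boldsymbol M_n-\widehat{\boldsymbol M}_n^{(m)}$, with spectral norm $\|\boldsymbol\Delta\|$ and Frobenius norm $\|\boldsymbol\Delta\|_F$.
- $N(Z)$, $G_Z$: the functions in $H^s$ vanishing on $Z$, and their reproducing kernel.
- $G$, $G'$: the error kernel for the landmarks, without and with a zero condition outside $\mathcal X$.
- $e_u(x,r)=|\chi_{x,r}u|_s$: the local energy of $u$.
- $\Gamma$, $\tau$, $W$, $Y_\theta$, $v$: the Poisson quantities of Section 2.
- $V$, $D$: the squared quadrature error, and its decrease when one landmark is added.
- $\Lambda(\Omega)$: the Faber–Krahn constant of $\mathbb R^d$ or of a half-space.

## References

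[1] D.R. Adams, L.I. Hedberg, Function Spaces and Potential Theory, Springer, 1996.

[2] M.S. Ashbaugh, R.D. Benguria, On Rayleigh's conjecture for the clamped plate and its generalization to three dimensions, Duke Mathematical Journal 78 (1995) 1–17.

[3] M. Avellaneda, F.-H. Lin, Compactness methods in the theory of homogenization, Communications on Pure and Applied Mathematics 40 (1987) 803–847.

[4] R. Bhattacharjee, C. Musco, D. Rutkowski, Sublinear time eigenvector approximation via column sampling, arXiv:2608.00840, 2026.

[5] L.-B. Chang, Z. Bai, S.-Y. Huang, C.-R. Hwang, Asymptotic error bounds for kernel-based Nyström low-rank approximation matrices, Journal of Multivariate Analysis 120 (2013) 102–119.

[6] C. Cheng, A. Montanari, Dimension free ridge regression, Annals of Statistics 52 (2024).

[7] J. Dauxois, A. Pousse, Y. Romain, Asymptotic theory for the principal component analysis of a vector random function: some applications to statistical inference, Journal of Multivariate Analysis 12 (1982) 136–154.

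[8] M.D. Donsker, S.R.S. Varadhan, Asymptotics for the Wiener sausage, Communications on Pure and Applied Mathematics 28 (1975) 525–565.

[9] P. Drineas, M.W. Mahoney, On the Nyström method for approximating a Gram matrix for improved kernel-based learning, Journal of Machine Learning Research 6 (2005) 2153–2175.

[10] R. Figari, E. Orlandi, S. Teta, The Laplacian in regions with many small obstacles: fluctuations around the limit operator, Journal of Statistical Physics 41 (1985) 465–487.

[11] P. Hall, C.C. Heyde, Martingale Limit Theory and Its Application, Academic Press, 1980.

[12] T. Hangelbroek, F.J. Narcowich, J.D. Ward, Kernel approximation on manifolds I: bounding the Lebesgue constant, SIAM Journal on Mathematical Analysis 42 (2010) 1732–1760.

[13] S. Hayakawa, H. Oberhauser, T. Lyons, Sampling-based Nyström approximation and kernel quadrature, arXiv:2301.09517, 2023.

[14] D. Krieg, M. Sonnleitner, Random points are optimal for the approximation of Sobolev functions, IMA Journal of Numerical Analysis 44 (2024).

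[15] M. Mahsereci, T. Karvonen, Bayesian quadrature, arXiv:2602.16218, 2026.

[16] F.J. Narcowich, J.D. Ward, H. Wendland, Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting, Mathematics of Computation 74 (2005) 743–763.

[17] M.D. Penrose, J.E. Yukich, Central limit theorems for some graphs in computational geometry, Annals of Applied Probability 11 (2001) 1005–1041.

[18] R. Pyke, Spacings, Journal of the Royal Statistical Society, Series B 27 (1965) 395–449.

[19] J. Rauch, M. Taylor, Potential and scattering theory on wildly perturbed domains, Journal of Functional Analysis 18 (1975) 27–59.

[20] K. Ritter, Average-Case Analysis of Numerical Problems, Springer, 2000.

[21] X. Ros-Oton, J. Serra, Boundary regularity for fully nonlinear integro-differential equations, Duke Mathematical Journal 165 (2016) 2079–2154.

[22] S. Spigler, M. Geiger, M. Wyart, Asymptotic learning curves of kernel methods: empirical data v.s. Teacher-Student paradigm, arXiv:1905.10843, 2019.

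[23] E.M. Stein, Harmonic Analysis, Princeton University Press, 1993.

[24] M.L. Stein, Interpolation of Spatial Data: Some Theory for Kriging, Springer, 1999.

[25] N. Sterge, B.K. Sriperumbudur, Statistical optimality and computational efficiency of Nyström kernel PCA, Journal of Machine Learning Research 23 (337) (2022) 1–32.

[26] W. Swartworth, D.P. Woodruff, Tight sampling bounds for eigenvalue approximation, arXiv:2411.03227, 2024.

[27] A.-S. Sznitman, Brownian Motion, Obstacles and Random Media, Springer, 1998.

[28] C. Williams, M. Seeger, Using the Nyström method to speed up kernel machines, Advances in Neural Information Processing Systems 13 (2001) 682–688.
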